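# Sharp Matrix–Vector Bounds for Black-Box Parameterized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a split form, $p$ steps of Toeplitz infinite GMRES for $A(s)x(s)=z$ use about $p^2/2$ products with the Taylor coefficients of $A$. We determine how far this count can be reduced. The setting is $A(s)=I-\sum_{j\ge1}s^jB_j$ with $\sum_j\|B_j\|_2\le1$, parameters $|s|\le\rho$ for a fixed $\rho<1$, and accuracy $\varepsilon\asymp\rho^p$. If the $B_j$ are separate black boxes, the worst-case number of products needed at $N$ equispaced points of the circle $|s|=\rho$ is $p^2/2+O(p\ln p)$ for $N\ge p$, and $Np\ln(p/N)+O(Np)$ for $N\le p$. Toeplitz infinite GMRES is therefore optimal to leading order in the first range, while a blocked recurrence beats it by an unbounded factor when $N=o(p)$. If instead products with $A(\zeta)$, $|\zeta|\le1$, are available with error $\varepsilon^K$ on unit vectors, where $4\le K\le\infty$, then solving on the whole disk takes $\Theta(p+p\ln p/\ln K)$ products. The lower bounds hold for all adaptive randomized algorithms, including those that use adjoints.

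## 1. Introduction

Frequency sweeps and contour-integral eigensolvers [2, 14] require the solution of
$$A(s)x(s)=z,\qquad A(s)=\sum_{j\ge0}A_js^j\in\mathbb C^{n\times n},$$
for one vector $z$ and many values of $s$. Infinite GMRES (infGMRES) [8, 13] serves all these values with one factorization of $A_0$ and one Krylov space.

Gao and Jiang [11] found a block Toeplitz structure in this space. When each product and each solve costs $O(n)$, it reduces the arithmetic for $p$ steps to $O(np^2+p^3)$. Their general method still multiplies by Taylor coefficients $p(p-1)/2$ times, whereas their variant for a short split form needs $O(p)$ products. In their Helmholtz experiment the two counts are 1225 and 196, and they attribute the difference in running time to this gap. We ask how many products are necessary when no split form is available.

Lower bounds for a single linear system go back to Nemirovski and Yudin [16]. Bounds of the optimal order for randomized algorithms were recently proved in [6, 10, 17]. For the well-conditioned systems considered here they are at most linear in $\ln(1/\varepsilon)$, and hence in $p$. The lower bound in [11] concerns the residual of infGMRES outside the unit disk. The cell-probe bound for online convolution [7] concerns exact answers and counts memory accesses. We know of no earlier superlinear lower bound for the problems below.

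We assume that $\sum_{j\ge1}\|A_0^{-1}A_j\|_2\le1$, fix $\rho<1$, and ask for accuracy $\varepsilon\asymp\rho^p$. Table 1 lists the results. The lower bounds extend to every larger class of problems, but the upper bounds use this assumption.

**Table 1.** Worst-case number of black-box products under Hypothesis 2.1.

| Access | Parameter values | Necessary and sufficient |
|---|---|---|
| $A_jv$ | $N\ge p$ equispaced points, radius $\rho$ | $p^2/2+O(p\ln p)$ |
| $A_jv$ | $N\le p$ equispaced points, radius $\rho$ | $Np\ln(p/N)+O(Np)$ |
| $A_jv$ | $s=\rho$, with $\rho$ small in terms of $p$ | exactly $\sum_{j\le p}\lfloor p/j\rfloor$ |
| $A(\zeta)v$, error $\varepsilon^K$, $K\ge4$ | the disk of radius $\rho$ | $\Theta(p+p\ln p/\ln K)$ |

By the first row, even the leading constant in the count of [11] is optimal. The last row shows that the cost depends on the precision of the products, although $A(s)$ is well conditioned on the disk. With exact evaluations, $O(p)$ products suffice. If evaluations carry a fixed multiple of the requested number of digits, then $\Omega(p\ln p)$ are necessary.

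Our lower bounds follow a determinant that must become small, and limit the factor by which one product can reduce it. We use the standard device of conditioning a random matrix on past products [4, 10, 18]. Our first algorithm refreshes different terms at different rates, as in chaotic relaxation [5]. The second extends the recursive solvers for convolution equations in [1, 12], which in [1] sample on scaled circles as proposed by Lubich [15]. That approach already gives the order $p\ln p$. The gain of $\ln K$ comes from combining multiway splitting [19] with nearly coalescing nodes, an idea from approximate bilinear algorithms [3].

Section 2 fixes the cost models and reviews Toeplitz infGMRES. Section 3 presents the blocked recurrence, and Section 4 proves the matching lower bounds. Section 5 treats evaluations of $A(\zeta)$. Section 6 concludes.

## 2. Cost models and review of Toeplitz infGMRES

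### 2.1. Problem class and cost models

Norms are Euclidean or spectral. For a scalar polynomial $\psi$, let $|\psi|_1$ be the sum of the moduli of its coefficients. We multiply the system by $A_0^{-1}$, so that solves with $A_0$ are not charged separately.

**Hypothesis 2.1.** We have $A(s)=I-B(s)$, where
$$B(s)=\sum_{j\ge1}s^jB_j,\qquad \sum_{j\ge1}\|B_j\|\le1,\qquad \|z\|\le1.$$
The dimension $n$ is arbitrary.

Every analytic problem with nonsingular $A_0$ takes this form after rescaling $z$ and mapping a sufficiently small parameter disk onto the unit disk. The Taylor coefficients of $x(s)$ satisfy
$$x_0=z,\qquad x_t=\sum_{j=1}^tB_jx_{t-j},\qquad \|x_t\|\le1. \tag{2.1}$$
Fix $0<\rho<1$ and an integer $p\ge1$, and put
$$\varepsilon=\frac{\rho^{p+1}}{1-\rho},\qquad S_N=\{s:s^N=\rho^N\}.$$
The Taylor polynomial of degree $p$ has error at most $\varepsilon$ for $|s|\le\rho$. Implied constants depend only on $\rho$, and asymptotic statements assume that $p$ is large in terms of $\rho$.

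An algorithm knows $n$, $z$, $\rho$, $p$ and the parameter values. It may be adaptive and randomized, and its own arithmetic is exact and free. It accesses $A$ in one of two ways.

- A *coefficient action* returns $B_jv$ or $B_j^*v$ for a chosen $j$ and $v$.
- An *evaluation action* returns $A(\zeta)v$ or $A(\zeta)^*v$ for a chosen $|\zeta|\le1$ and $v$, with an arbitrary error of norm at most $\varepsilon^K\|v\|$. The value $K=\infty$ means that there is no error.

The algorithm *succeeds on $S$* if its output satisfies $\|\widetilde x(s)-x(s)\|\le\varepsilon$ for all $s\in S$. Let $\mathsf C(S)$ be the least number of coefficient actions that guarantees success on $S$, with probability at least $1/2$, for every problem satisfying Hypothesis 2.1. Define $\mathsf E(K)$ in the same way for evaluation actions and the whole disk $|s|\le\rho$.

### 2.2. The cost of Toeplitz infGMRES

Let $V_m$ be the block Toeplitz matrix whose columns are $(x_t,x_{t-1},\dots,x_0,0,\dots)$ for $0\le t<m$. By [11, Section 3.1], step $m$ of infGMRES selects $(v_0,v_1,\dots)\in\operatorname{Range}V_m$ to minimize the norm of the residual with blocks
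$$r_0=v_0-\sum_{j\ge1}B_jv_j-z,\qquad r_j=v_j-sv_{j-1}\quad(j\ge1).$$
It returns $v_0$. Toeplitz infGMRES accesses $A$ only through (2.1), and so uses $m(m-1)/2$ coefficient actions.

**Lemma 2.2 (Cost of Toeplitz infGMRES).** *Under Hypothesis 2.1 and in exact arithmetic, Toeplitz infGMRES succeeds on the disk $|s|\le\rho$ with at most $p^2/2+O(p\ln p)$ coefficient actions.*

*Proof.* Combining the columns of $V_m$ with weights $s^t$ gives $r_j=-s^mx_{m-j}$ for $1\le j\le m$, and all other blocks vanish. The minimal residual norm $R$ is therefore at most $\sqrt m\,\rho^m$. The minimizer satisfies $\|v_j-s^jv_0\|\le R/(1-\rho)$ and
$$A(s)v_0-z=r_0+\sum_{j\ge1}B_j(v_j-s^jv_0).$$
Since $\|A(s)^{-1}\|\le1/(1-\rho)$, the error is at most $2\sqrt m\,\rho^m/(1-\rho)^2$. This is at most $\varepsilon$ for some $m=p+O(\ln p)$. ∎

## 3. A blocked recurrence for few parameter values

In (2.1), the product $B_jx_t$ is not needed until $j$ steps after $x_t$ is known. We can therefore collect $j$ consecutive vectors before applying $B_j$. If only a few parameter values matter, this block can first be shortened by reduction modulo a polynomial that vanishes at them.

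**Lemma 3.1 (Small remainders).** *Let $\pi$ be monic of degree $N$, with all zeros in $|s|\le r<1$. Then*
$$|s^\nu\bmod\pi|_1\le\Big(\frac4{1-r}\Big)^N\Big(\frac{1+r}2\Big)^\nu.$$

*Proof.* The remainder interpolates $s^\nu$ at the zeros $s_1,\dots,s_N$. In Newton form, the coefficient of $(s-s_1)\cdots(s-s_i)$ is a sum of $\binom\nu i$ monomials of degree $\nu-i$ in the zeros. With $a=(1-r)/4$, the norm is at most
$$\sum_{i<N}\binom\nu ir^{\nu-i}2^i\le a^{-N}(r+2a)^\nu.\qquad∎$$

Let $S$ consist of $N$ points in $|s|\le\rho$. Choose a polynomial
$$\chi(s)=s^\nu-\psi(s),\qquad \deg\psi<\nu,\qquad |\psi|_1\le1,$$
that vanishes on $S$. For $S=S_N$ we take $\chi=s^N-\rho^N$. In general, Lemma 3.1 provides $\chi$ with $N\le\nu=O(N)$.

Write $s^l\bmod\chi=\sum_{i<\nu}c_{il}s^i$. Replacing $s^\nu$ by $\psi$ does not increase $|\cdot|_1$, so $\sum_i|c_{il}|\le1$. Also $c_{il}=0$ for $i>l$. Define $y_0=z$ and
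$$y_t=\sum_{\substack{1\le j\le t\\ i:=t\bmod j\,<\,\nu}}B_j\sum_{l=0}^{j-1}c_{il}\,y_{t-i-j+l},\qquad \widetilde x(s)=\sum_{t=0}^ps^ty_t. \tag{3.1}$$
All indices in the inner sum lie in $[0,t-1]$. For a single point $s_1$ and $\chi=s-s_1$, the recurrence runs over the divisors of $t$:
$$y_t=\sum_{j\mid t}B_j\big(y_{t-j}+s_1y_{t-j+1}+\dots+s_1^{j-1}y_{t-1}\big).$$

**Theorem 3.2 (Accuracy and cost of the blocked recurrence).** *Under Hypothesis 2.1, the recurrence (3.1) succeeds on $S$ with at most*
$$\sum_{j=1}^p\min\{p-j+1,\ \nu\lfloor p/j\rfloor\} \tag{3.2}$$
*coefficient actions. For $N\le p$ it follows that $\mathsf C(S_N)\le Np\ln(ep/N)$, and that $\mathsf C(S)=O(Np\ln(ep/N))$ for any $N$ points in $|s|\le\rho$.*

*Proof.* The triangle inequality in (3.1) gives $\|y_t\|\le\sum_{t'<t}a_{t't}\|y_{t'}\|$ with nonnegative weights. For a fixed $j$, the index $t'=bj+l$ with $0\le l<j$ contributes the weight $\|B_j\|\,|c_{il}|$ to $t=(b+1)j+i$. Hence $\sum_ta_{t't}\le1$.

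The $a_{t't}$ are thus transition probabilities of a strictly increasing Markov chain that may terminate. By induction, $\|y_t\|$ is at most the probability that this chain, started at $0$, visits $t$. In particular $\|y_t\|\le1$.

The series $Y(s)=\sum_ts^ty_t$ therefore converges absolutely for $|s|<1$, and (3.1) gives
$$Y(s)=z+\sum_{j\ge1}s^jB_j\sum_{b\ge0}\sum_{l<j}s^{bj}\,(s^l\bmod\chi)\,y_{bj+l}.$$
For $s\in S$ the right side equals $z+B(s)Y(s)$, so $Y(s)=x(s)$. The terms with $t>p$ contribute at most $\varepsilon$.

The matrix $B_j$ is applied once for each $t\in[j,p]$ with $t\bmod j<\nu$, which gives (3.2). If $\nu\le p$, then (3.2) is at most $\nu p+\sum_{\nu<j\le p}\nu p/j\le\nu p\ln(ep/\nu)$. If $\nu>p$, it is at most $p^2\le\nu p$. ∎

For $p=49$, the recurrence (2.1) uses 1225 actions. At one parameter value, (3.1) attains the same error bound with 201.

## 4. A lower bound for coefficient actions

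### 4.1. Products with a Gaussian matrix

We call a matrix $G$ with $h$ rows *Gaussian* if its entries are independent, circularly symmetric complex normal variables of variance $1/h$. A real $h\times h$ matrix of independent standard normal variables has norm above $2\sqrt h+a$ with probability at most $e^{-a^2/2}$ [9, Theorem II.13]. Applying this to the real and imaginary parts with $a=0.12\sqrt h$ gives, for square $G$,
$$\Pr(\|G\|>3)\le2e^{-h/140}. \tag{4.1}$$

Suppose that an adaptive procedure has made $t$ products with $G$ or $G^*$. Let $P_t$ be the orthogonal projector onto the complement of the vectors multiplied by $G$. Define $P_t'$ in the same way for $G^*$, and set
$$\Delta_t=P_t'GP_t,\qquad \overline G_t=G-\Delta_t.$$
The *past* consists of the procedure's random seed and the answers received so far. It determines $\overline G_t$ and the next request.

**Lemma 4.1 (Unseen directions).** *Let a vector $w$ and a subspace $\mathcal U\subset\mathbb C^h$ be determined by the past, with $t+\dim\mathcal U\le h/2$. Except with probability $e^{-h/11}$,*
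$$\operatorname{dist}(\Delta_tw,\mathcal U)\ge\tfrac12\|P_tw\|.$$

*Proof.* Given the past, $\Delta_t$ is distributed as $P_t'\widetilde GP_t$ for an independent Gaussian $\widetilde G$. This follows by induction. A product with $G$ either reveals nothing or is equivalent to one with a unit vector $v\in\operatorname{Range}P_t$. It then reveals $\Delta_tv$, which is conditionally independent of $\Delta_{t+1}=\Delta_t(I-vv^*)$. The same argument applies to $G^*$.

Project $\Delta_tw$ onto $(\mathcal U+\ker P_t')^\perp$, which has dimension $k\ge h/2$. The squared norm of the result is $\|P_tw\|^2\Gamma/h$, where $\Gamma$ is a sum of $k$ independent exponential variables of mean one. Markov's inequality for $e^{-\Gamma}$ gives $\Pr(\Gamma<h/4)\le e^{h/4}2^{-k}\le e^{-h/11}$. ∎

### 4.2. Several right-hand sides

The next lemma limits the sharing of products between right-hand sides.

**Lemma 4.2 (Volume bound).** *Let $G$ be an $h\times h$ Gaussian matrix, $Z=[e_1,\dots,e_N]$, $0<\lambda\le1/100$, and $h\ge4q+6N$. Suppose that a procedure makes at most $q$ products with $G$ or $G^*$ and returns $Y$. Outside an event of probability $(q+N)e^{-h/11}$, if $\|G\|\le3$, then some column of $Y-(I-\lambda G)^{-1}Z$ has norm at least*
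$$\tfrac12(\lambda/4)^{1+q/N}.$$

*Proof.* Append the $N$ products of $G$ with the columns of $Y$. Discard products that reveal nothing, and take each remaining vector to be a unit vector in the range of $P_t$ or $P_t'$. Define
$$R_t=(I-\lambda\overline G_t)^{-1},\qquad F_t=P_tR_tZ,\qquad \operatorname{vol}F=\det(F^*F)^{1/2}.$$
If $\|G\|\le3$, then $\|\overline G_t\|\le6$ and $\|R_t-I\|\le0.07$. When $\|\overline G_t\|>6$ we put $F_t=0$, so that $F_t$ is always determined by the past. We show that
$$\operatorname{vol}F_{t+1}\ge(\lambda/4)\operatorname{vol}F_t. \tag{4.2}$$

We use the identity $R_{t+1}=R_t+\lambda R_{t+1}(\overline G_{t+1}-\overline G_t)R_t$. It will give $F_{t+1}=WF_t$, where $W-I$ has rank at most one. Choose an orthonormal basis $b_1,\dots,b_N$ of $\operatorname{Range}F_t$ such that $W$ fixes $b_2,\dots,b_N$. The ratio of the two volumes is then
$$d=\operatorname{dist}\big(Wb_1,\operatorname{span}(b_2,\dots,b_N)\big).$$

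*A product $G^*v$.* Here $\overline G_{t+1}-\overline G_t=vv^*GP_t$, so $W=I+\lambda P_tR_{t+1}vv^*G$. Since $\|W-I\|\le0.04$, we have $d\ge0.96$.

*A product $Gv$.* Here $\overline G_{t+1}-\overline G_t=gv^*$ with $g=\Delta_tv$, so
$$W=I-vv^*+\lambda wv^*,\qquad w=P_{t+1}R_{t+1}g.$$
Take $b_2,\dots,b_N$ orthogonal to $v$, and put $\alpha=v^*b_1$. Then $Wb_1=(b_1-\alpha v)+\lambda\alpha w$. If $|\alpha|\le0.9$, then $d\ge\sqrt{0.19}-0.04\ge\lambda/4$.

Otherwise, let $\mathcal U=\operatorname{Range}F_t+\ker P_{t+1}$. This space contains $v$, all the $b_i$, and $w-R_{t+1}g$. Lemma 4.1 gives $\operatorname{dist}(g,\mathcal U)\ge1/2$, except with probability $e^{-h/11}$. Hence
$$d\ge0.9\,\lambda\operatorname{dist}(R_{t+1}g,\mathcal U)\ge0.9\,\lambda\,(0.5-0.21)\ge\lambda/4.$$

This proves (4.2). Since $\operatorname{vol}F_0=1$, the final matrix has $\operatorname{vol}F_t\ge(\lambda/4)^{q+N}$. At that time $P_tY=0$, so $GY=\overline G_tY$ and
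$$F_t=P_tR_t(I-\lambda G)\big[(I-\lambda G)^{-1}Z-Y\big].$$
The factor before the bracket has norm at most $2$. Hadamard's inequality completes the proof. ∎

### 4.3. Hard instances and complexity

We give each coefficient its own Gaussian matrix. Let $G_1,\dots,G_p$ be independent $h\times h$ Gaussian matrices, where $h=h_0p$ for a large absolute constant $h_0$. Put
$$\theta_k=\frac1{16(k+1)^2},\qquad \eta=\frac1{4p^2},\qquad f(s)=\eta\sum_{r=0}^{\min(N,p)-1}s^re_{r+1}.$$
Let $i_j\in[0,N-1]$ be the integer with $N\mid i_j+j$. For $\mu\in\{0,1\}$, consider the following system in $\xi\in\mathbb C$ and $y_j,w_j\in\mathbb C^h$, $1\le j\le p$:
$$\xi=\tfrac12,\qquad y_j=f(s)+\mu\,\theta_{i_j}s^{i_j}w_j,\qquad w_j=\theta_js^jG_jy_j. \tag{4.3}$$
The constant term of $f$ belongs to $z$, and its other terms are written as $2\eta s^re_{r+1}\xi$. If $\mu=1$ and $i_j=0$, we substitute the third equation into the second and then replace the third by $w_j=0$. With these conventions $A(0)=I$ and $\|z\|\le1$.

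If all $\|G_j\|\le3$, then Hypothesis 2.1 holds, because
$$\sum_k\|B_k\|\le2\eta p^{3/2}+4\sum_{k\ge1}\theta_k<1.$$
The dimension is $n=2ph+1=O(p^2)$. Each coefficient has $O(n)$ nonzero entries, as assumed in [11].

**Lemma 4.3 (Cost of each coefficient).** *Let $0<\rho<1$ and $p,N\ge1$.*

*(i) If $\kappa\ge0$ is the least integer with $\rho^{\kappa+1}\le(1-\rho)(4p)^{-5}$, then*
$$\mathsf C(S_N)\ge\sum_{j=1}^{p-\kappa}m_j,\qquad m_j=\min\{N,\ p-\kappa-j+1\}.$$

*(ii) If $N\le p$, then $\mathsf C(S_N)\ge\sum_{j=1}^p\max\{0,\lceil\tau_j\rceil\}$, where*
$$\tau_j=N\Big(\frac{\ln(1/(2\delta))}{\ln(4/\lambda_j)}-1\Big),\qquad \lambda_j=\theta_{i_j}\theta_j\rho^{i_j+j},\qquad \delta=\frac{\varepsilon\rho^{1-N}}\eta.$$

*Proof.* Run an algorithm on (4.3), and let $q_j$ count its actions of $B_j$ or $B_j^*$. Each of these requires one product with $G_j$ or $G_j^*$, and no other action involves $G_j$. For a fixed $j$, we regard the other matrices as part of the random seed. To study the event $q_j\le q$, we abort the run if it requests a further such product. Lemmas 4.1 and 4.2 then apply.

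The coefficient of $s^r$ in a polynomial $g$ of degree less than $N$ is $N^{-1}\sum_{s\in S_N}s^{-r}g(s)$. Recovering it from values on $S_N$ therefore amplifies errors by at most $\rho^{-r}$.

For (i), take $\mu=0$. Then $w_j(s)=\eta\theta_js^j\sum_rs^rG_je_{r+1}$. For $r<m_j$, a successful output determines $G_je_{r+1}$ with error at most
$$\frac{\varepsilon\rho^{-j-r}}{\eta\theta_j}\le\frac{256p^4\rho^{\kappa+1}}{1-\rho}\le\frac1{4p}.$$
Suppose that $q_j<m_j$, and use the notation of Section 4.1 for $G=G_j$ at the end of the run. Some unit vector $v\in\operatorname{span}(e_1,\dots,e_{m_j})$ satisfies $P_tv=v$. The output gives an estimate $\widetilde g$ of $G_jv$, with error at most $1/4$ on success. Lemma 4.1, applied to the span of $\widetilde g-\overline G_tv$, shows that this error is at least $1/2$ except with probability $e^{-h/11}$. Outside this event, success implies $q_j\ge m_j$.

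For (ii), take $\mu=1$. On $S_N$ we have $s^{i_j+j}=\rho^{i_j+j}$, and hence
$$y_j(s)=(I-\lambda_jG_j)^{-1}f(s).$$
A successful output determines every column of $(I-\lambda_jG_j)^{-1}Z$ with error at most $\delta$. We have $\lambda_j\le\rho^N/100$ and $2\delta\ge\rho^{p+1}$, so $\tau_j\le p$. If $\tau_j>0$, apply Lemma 4.2 with $q=\lceil\tau_j\rceil-1$. Outside an event of probability $2pe^{-h/11}$, success and $\|G_j\|\le3$ imply $q_j\ge\lceil\tau_j\rceil$.

For large $h_0$, the exceptional events for all $j$, including those in (4.1), have total probability at most $1/10$, for every $p\ge1$. So with positive probability the algorithm succeeds and none of them occurs. Summing the bounds on $q_j$ proves both claims. ∎

**Theorem 4.4 (Complexity with coefficient actions).** *For the class in Hypothesis 2.1, the following hold.*

*(a) If $N\ge p$, then $\mathsf C(S_N)=p^2/2+O(p\ln p)$.*

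*(b) If $N\le p$, then $\mathsf C(S_N)=Np\ln(p/N)+O(Np)$, and $\mathsf C(S_N)=\Theta(Np\ln(ep/N))$.*

*(c) For each $p$ there is $\rho_0>0$ such that, for $\rho\le\rho_0$,*
$$\mathsf C(S_1)=\sum_{j=1}^p\Big\lfloor\frac pj\Big\rfloor,\qquad \mathsf C(S_N)=\frac{p(p+1)}2\quad\text{for all }N\ge p.$$

*Proof.* All upper bounds follow from Theorem 3.2. Since $\kappa=O(\ln p)$, Lemma 4.3(i) gives (a).

For (b), put $a=\ln(1/(2\delta))/\ln(1/\rho)$ and $D_j=\ln(4/\lambda_j)/\ln(1/\rho)$. For a constant $C$ and all $j\ge N$,
$$a\ge p-N-C\ln(2p),\qquad j\le D_j\le j+N+C\ln(2j).$$
Thus $0\le1/j-1/D_j\le(N+C\ln(2j))/j^2$, and so $\sum_{j=N}^p1/D_j=\ln(p/N)+O(1)$. Since $(N+C\ln(2p))\ln(ep/N)=O(p)$, Lemma 4.3(ii) gives
$$\mathsf C(S_N)\ge N\sum_{j=N}^p\Big(\frac a{D_j}-1\Big)\ge Np\ln(p/N)-O(Np).$$
Lemma 4.3(i) also gives $\mathsf C(S_N)\ge(N/p)(p-\kappa)^2/2\ge Np/3$. Together these bounds prove (b).

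For (c), fix $p$ and let $\rho\to0$. Eventually $\kappa=0$, which gives the second formula. For $N=1$ we have $\tau_j\to(p+1)/j-1>\lfloor p/j\rfloor-1$. Hence eventually $\lceil\tau_j\rceil\ge\lfloor p/j\rfloor$ for every $j\le p$. ∎

**Remark 4.5 (Matrix polynomials).** Take $\mu=1$ and $N=d$ in (4.3), and keep only the blocks $j\le d$. Then $A$ has degree at most $d$, and $i_j+j=d$. If $d\to\infty$ and $d=o(p)$, each $\tau_j$ is $(1-o(1))p$, so $(1-o(1))dp$ actions are necessary. In this range, the $d$ products per step used by the implicitly rebased method of [11] are also optimal to leading order.

## 5. Evaluation actions and their precision

### 5.1. Algorithm and complexity

We now approximate the vectors (2.1) using the products $B(\zeta)v=v-A(\zeta)v$. Let $K\ge4$, and let $p'=p+O(1)$ be the least integer with $\rho^{p'}\le\rho^p/2$. Put
$$k=\min\{p',\lfloor3K/4\rfloor-1\}\ge2,\qquad \delta=\varepsilon^{4/3},$$
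$$\sigma_a=(a+1)\delta,\qquad \omega_a(\sigma)=\prod_{0\le b<a}(\sigma-\sigma_b)\qquad(0\le a<k).$$

At each level $\ell=1,k,k^2,\dots$ with $\ell\le p'$, divide the indices $0,\dots,p'$ into blocks of length $\ell$, and the blocks into groups of $k$. Any two distinct indices lie in different blocks of the same group at exactly one level.

Fix a level and a group. Let $X_a(s)$ be the polynomial of degree less than $\ell$ whose coefficients are the computed vectors in block $a$. At position $r$ of block $i$, this level contributes to (2.1) the coefficient of $s^{r+i\ell}$ in
$$B(s)\sum_{a<i}s^{a\ell}X_a(s). \tag{5.1}$$
We replace (5.1) by
$$F_i(s)=B(s)\sum_{a<i}\omega_a(s^\ell)X_a(s).$$
For $i>a$, we have $F_i=F_{a+1}$ at the roots of $\zeta^\ell=\sigma_a$. Earlier evaluations can therefore be reused.

**Algorithm 1 (Multilevel evaluation).** Set $\widehat x_0=z$. For $t=1,\dots,p'$:

1. At each level where $t$ starts a block $i\ge1$ of its group, evaluate $F_i$ at the roots of $\zeta^\ell=\sigma_{i-1}$ and of $\zeta^\ell=\sigma_i$.
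2. For each such block and each $0\le r<\ell$, store the divided difference $g_r[\sigma_0,\dots,\sigma_i]$ of
$$g_r(\sigma)=\frac1\ell\sum_{\zeta^\ell=\sigma}\zeta^{-r}F_i(\zeta)$$
as the contribution of this level to the index $t+r$.
3. Let $\widehat x_t$ be the sum of the contributions stored for $t$.

Return $\widetilde x(s)=\sum_{t\le p'}s^t\widehat x_t$.

**Theorem 5.1 (Accuracy and cost of multilevel evaluation).** *Assume Hypothesis 2.1, $4\le K\le\infty$, and that $p$ is large in terms of $\rho$. Then Algorithm 1 succeeds on $|s|\le\rho$ with $O(p+p\ln p/\ln K)$ evaluation actions.*

*Proof.* Each level uses at most $2p'$ actions, and there are at most $1+\log_kp'$ levels. This gives the count.

Assume inductively that the vectors computed so far have norm at most $2$. There are three sources of error in a stored contribution.

First, $|\omega_a(\sigma)-\sigma^a|_1\le\prod_b(1+\sigma_b)-1=O(k^2\delta)$. Multiplication by $B(s)$ does not increase the largest coefficient norm. Hence the coefficients of $F_i$ differ from those of (5.1) by $O(k^3\delta)$, and they have norm at most $3$.

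Second, the coefficient of $\sigma^b$ in $g_r$ is the coefficient of $s^{r+b\ell}$ in $F_i$. The divided difference of $\sigma^b$ is zero for $b<i$. For $b\ge i$ it is the sum of all monomials of degree $b-i$ in $\sigma_0,\dots,\sigma_i$. Thus $g_r[\sigma_0,\dots,\sigma_i]$ differs from the coefficient of $s^{r+i\ell}$ in $F_i$ by at most $3\big(\prod_b(1-\sigma_b)^{-1}-1\big)=O(k^2\delta)$.

Third, each evaluation has error $O(p\,\varepsilon^K)$. The factor $\zeta^{-r}$ amplifies it by at most $\delta^{-1}$, and the divided difference by at most $k\delta^{1-k}$. Since $\varepsilon^K\le\delta^{k+1}$, the resulting error is $O(pk\delta)$.

Summing over the levels, $\widehat x_t$ satisfies (2.1) with a local error $O(p^4\delta)$. Because $\sum_j\|B_j\|\le1$, it follows that $\|\widehat x_t-x_t\|=O(p^5\delta)=o(\varepsilon)$. This closes the induction. The omitted Taylor terms contribute at most $\varepsilon/2$. ∎

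### 5.2. A matching lower bound

The hard instance has blocks in which $B(s)$ vanishes at the origin to different orders $j$. We show that an evaluation at $\zeta$ makes substantial progress in block $j$ only if $|\zeta|^j$ is very small. If $|\zeta|^j$ is too small, however, the permitted error hides that block. Each evaluation therefore serves only a few blocks.

Let $J$ be the set of powers of two in $[1,\sqrt p]$, and put
$$h=M=p^2,\qquad \beta=\frac1{6M},\qquad u=\frac s2.$$
With independent $h\times h$ Gaussian matrices $G_{j,l}$, take the direct sum over $j\in J$ of the systems
$$\big(I-\beta u^jG_j(u)\big)y_j=\frac{e_1}p,\qquad G_j(u)=\sum_{l=0}^{M-1}G_{j,l}u^l. \tag{5.2}$$
By (4.1), all $\|G_{j,l}\|\le3$ with probability $1-o(1)$. Hypothesis 2.1 then holds, since $\sum_{j,l}3\beta2^{-j-l}\le6\beta\le1$.

The *depth* of an action at $\zeta=2u$ is $\alpha=\ln(1/|u|)$. The action is *visible in block $j$* if $|u|^j>\varepsilon^K$. We answer it exactly in the blocks where it is visible. In the other blocks we return the input unchanged. The error is at most $\varepsilon^K\|v\|$, because $\beta\|G_j(u)\|\le1$ for $|u|\le1/2$. Finally, put
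$$m=\Big\lfloor\frac{p\ln(1/\rho)}{2\ln(2/\rho)}\Big\rfloor,\qquad E=\frac p3\ln\frac1\rho.$$

**Lemma 5.2 (Progress in one block).** *Suppose that an algorithm makes at most $p^{3/2}$ evaluation actions on (5.2). Outside an event of probability $o(1)$, success on $S_p$ implies that, for every $j\in J$,*
$$\sum_{\text{actions visible in block }j}\min\{E,\ j\alpha\}\ \ge\ \frac{mE}2. \tag{5.3}$$

*Proof.* Fix $j$, write $G(u)=G_j(u)$, and let
$$y(u)=(I-\beta u^jG(u))^{-1}e_1.$$
Since $3\beta M=1/2$, the norms of the Taylor coefficients of $y$ sum to at most $2$.

Each visible action without an adjoint requires one product $G(u)v$. Append $p$ further exact products, one at $u=s/2$ for each $s\in S_p$, with $v$ equal to $p$ times block $j$ of the output at $s$. List all these products in order as $(u_k,v_k)$, $1\le k\le q$. Then $q\le2p^{3/2}$ and $0<|u_k|\le1/2$.

*The determinant.* Let $\mathcal H$ be the Hilbert space of series $\Psi(u)=\sum_{l\ge0}\Psi_lu^l$ with row-vector coefficients and $\|\Psi\|^2=\sum_l\|\Psi_l\|^2$. Let $\Pi_k$ be the orthogonal projector onto
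$$\mathcal N_k=\{\Psi\in\mathcal H:\ \Psi(u_i)v_i=0\text{ for }i\le k\}.$$
Let $L\Psi\in\mathbb C^m$ list the first $m$ Taylor coefficients of the scalar function $\Psi y$. Thus $L$ is right multiplication by the block Toeplitz matrix $V_m$ of [11] formed from $y$, and $\|L\|\le2$. Define
$$\Sigma_k=e^{-2E}I_m+L\Pi_kL^*,\qquad \Phi_k=\tfrac12\ln\det\Sigma_k.$$

*Initial and final values.* On the orthonormal set $\{u^le_1^*:l<m\}$, the map $L$ is triangular with unit diagonal. Hence $\Phi_0\ge0$.

Now suppose that the algorithm succeeds, and let $\Psi\in\mathcal N_q$ have norm one. At an appended point, $\|y(u)-v\|\le p\varepsilon$ and $\|\Psi(u)\|\le2$, so $|\Psi(u)y(u)|\le2p\varepsilon$. All coefficients of $\Psi y$ have modulus at most $2$. Averaging $u^{-t}\Psi(u)y(u)$ over the $p$ appended points shows that the coefficient of $u^t$, $t<m$, has modulus at most
$$2p\varepsilon(2/\rho)^t+4(\rho/2)^p=O(p\,\rho^{p/2}).$$
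Thus $\|L\Pi_q\|\le\rho^{p/3}=e^{-E}$ for large $p$, and
$$\Phi_0-\Phi_q\ge m(E-1). \tag{5.4}$$

*New information in one product.* Let $w_k=(u_k^lv_k)_{l\ge0}$, and let $d_k$ be its $\ell^2$ distance from $\operatorname{span}(w_1,\dots,w_{k-1})$. Then $d_k$ is the norm of the functional $\Psi\mapsto\Psi(u_k)v_k$ on $\mathcal N_{k-1}$.

Let $\psi=u^M\bmod\prod_{i\le q}(u-u_i)$. Lemma 3.1 gives $|\psi|_1\le8^q(3/4)^M\le1/2$. Since $u_i^M=\psi(u_i)$, every linear combination $w$ of the $w_i$ satisfies $w(l+M)=\sum_a\psi_aw(l+a)$. Its tail from block $M$ onward therefore has norm at most $\|w\|/2$. Consequently, if $w_k'$ denotes the first $M$ blocks of $w_k$, then
$$\operatorname{dist}\big(w_k',\operatorname{span}(w_1',\dots,w_{k-1}')\big)\ge d_k/2.$$

Put $\mathbf G=[G_{j,0},\dots,G_{j,M-1}]$, so that $G(u_k)v_k=\mathbf Gw_k'$. A visible adjoint action is determined by one product with $\mathbf G^*$. An action that is not visible requires no product. Regard the other blocks as part of the random seed, and let $\mathcal U$ be spanned by
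$$e_1,\qquad v_1,\dots,v_k,\qquad G(u_i)v_i\ \ (i<k),\qquad \overline{\mathbf G}w_k',$$
where $\overline{\mathbf G}$ is the part known before this product. Since $\dim\mathcal U\le2q+1$ and $h=p^2$, Lemma 4.1 applies. It gives $\operatorname{dist}(G(u_k)v_k,\mathcal U)\ge d_k/4$. Hence there is a unit row vector $\gamma$ with
$$\gamma\,\mathcal U=\{0\},\qquad |\gamma G(u_k)v_k|\ge d_k/4. \tag{5.5}$$
By a union bound, this holds for all $j$ and $k$ with probability $1-o(1)$.

*Decrease in one step.* If $d_k=0$, then $\Sigma_k=\Sigma_{k-1}$. Otherwise, let the unit vector $\Psi^\circ$ span $\mathcal N_{k-1}\ominus\mathcal N_k$, and put $\phi=L\Psi^\circ$. Then $|\Psi^\circ(u_k)v_k|=d_k$ and $\Sigma_{k-1}=\Sigma_k+\phi\phi^*$. Therefore
$$\Phi_{k-1}-\Phi_k=\tfrac12\ln(1+\phi^*\Sigma_k^{-1}\phi)\le\tfrac12\ln(1+4e^{2E})\le E+1.$$

For a second bound, consider
$$\Omega(u)=\gamma\big(I-\beta u^jG(u)\big),\qquad \|\Omega\|\le3/2.$$
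We have $\Omega y=\gamma e_1=0$, so $L\Omega=0$. By (5.5), $\Omega\in\mathcal N_{k-1}$ and $|\Omega(u_k)v_k|\ge\beta|u_k|^jd_k/4$. Subtracting a multiple of $\Omega$ from $\Psi^\circ$ thus gives $\Psi\in\mathcal N_k$ with
$$L\Psi=\phi,\qquad \|\Psi\|\le1+36M|u_k|^{-j}.$$
Then $\phi\phi^*\preceq\|\Psi\|^2\Sigma_k$, so $\phi^*\Sigma_k^{-1}\phi\le\|\Psi\|^2$. Combining the two bounds,
$$\Phi_{k-1}-\Phi_k\le\min\{E,\ j\ln(1/|u_k|)\}+\ln(38M). \tag{5.6}$$

Sum (5.6) over $k$. The terms $\ln(38M)$ total $O(p^{3/2}\ln p)$. The appended products contribute a further $O(pj)=O(p^{3/2})$. Since $mE\asymp p^2$, comparison with (5.4) proves (5.3). ∎

**Theorem 5.3 (Complexity with evaluation actions).** *For the class in Hypothesis 2.1, uniformly in $4\le K\le\infty$,*
$$\mathsf E(K)=\Theta\Big(p+\frac{p\ln p}{\ln K}\Big).$$
*The lower bound holds even if success is required only on $S_p$, and in dimension $O(p^2\ln p)$.*

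*Proof.* Theorem 5.1 gives the upper bound. For the lower bound, suppose that an algorithm with $T$ actions succeeds on $S_p$ with probability at least $1/2$. We may assume $T\le p^{3/2}$. By Lemma 5.2, some run on (5.2) satisfies (5.3) for every $j\in J$.

Sum (5.3) over $j$, and consider one action of depth $\alpha$. The powers of two with $j\alpha\le E$ contribute at most $2E$ in total. Any other block in which the action is visible satisfies
$$E<j\alpha<K\ln(1/\varepsilon)\le4KE.$$
There are at most $3+\log_2K$ such blocks, and each contributes $E$. No action contributes more than $|J|E$ in all. Hence
$$T\,E\min\{|J|,\ 5+\log_2K\}\ge|J|\,\frac{mE}2.$$
Since $m\asymp p$ and $|J|\ge\frac12\log_2p$, the claim follows. ∎

## 6. Conclusions

Under Hypothesis 2.1, the number of coefficient actions in Toeplitz infGMRES is optimal to leading order once the circle carries at least $p$ equispaced nodes. For $N=o(p)$ such nodes, the optimal count is $(1+o(1))Np\ln(p/N)$, and the blocked recurrence attains it. Black-box evaluation of $A(\zeta)$ lowers the count for the whole disk to $\Theta(p\ln p)$ for every fixed $K\ge4$. It reaches the linear count available under a split form only if the evaluations carry $p^{1+\Omega(1)}$ digits.

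These are worst-case bounds on products, and they do not bound the arithmetic cost for explicitly stored matrices. We have not analyzed rounding errors outside the products. Two questions remain open: the leading constant when $N/p$ tends to a limit in $(0,1)$, and whether the upper bounds extend to disks that contain eigenvalues of $A$.

## References

1. L. Banjai, *Multistep and multistage convolution quadrature for the wave equation: algorithms and experiments*, SIAM J. Sci. Comput., 32 (2010), pp. 2964–2994.
2. W.-J. Beyn, *An integral method for solving nonlinear eigenvalue problems*, Linear Algebra Appl., 436 (2012), pp. 3839–3863.
3. D. Bini, *Relations between exact and approximate bilinear algorithms. Applications*, Calcolo, 17 (1980), pp. 87–97.
4. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. COLT, 2020.
5. D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.
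6. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.
7. R. Clifford and M. Jalsenius, *Tight cell-probe bounds for online integer multiplication and convolution*, arXiv:1101.0768, 2011.
8. S. Correnty, E. Jarlebring, and K. M. Soodhalter, *Preconditioned infinite GMRES for parameterized linear systems*, SIAM J. Sci. Comput., 46 (2024); arXiv:2206.05153.
9. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.
10. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, in Proc. COLT, PMLR 336, 2026, pp. 1737–1770.
11. W. Gao and F. Jiang, *Toeplitz infinite GMRES for parameterized linear systems*, arXiv:2610.01740, 2026.
12. E. Hairer, C. Lubich, and M. Schlichte, *Fast numerical solution of nonlinear Volterra convolution equations*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 532–541.
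13. E. Jarlebring and S. Correnty, *Infinite GMRES for parameterized linear systems*, SIAM J. Matrix Anal. Appl., 43 (2022); arXiv:2102.04082.
14. Y. Liu, J. E. Roman, and M. Shao, *Improving performance of contour integral-based nonlinear eigensolvers with infinite GMRES*, SIAM J. Sci. Comput., 47 (2025).
15. C. Lubich, *Convolution quadrature and discretized operational calculus. II*, Numer. Math., 52 (1988), pp. 413–425.
16. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.
18. M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. STOC, 2018.
19. J. van der Hoeven, *New algorithms for relaxed multiplication*, J. Symbolic Comput., 42 (2007), pp. 792–802.
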